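\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{Flat phase response functions and the stability of synchrony on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"orgers showed that the infinitesimal phase response function can misjudge whether two pulse-coupled oscillators synchronize. His condition for a safe prediction requires a nonzero slope at firing, whereas neuronal responses may well be flat there. I treat the flat case for networks of identical phase oscillators exchanging instantaneous, undelayed, excitatory pulses. Let the response be asymptotic to $ay^m$ at phase distance $y$ before firing and to $by^m$ after firing, with $m>1$. On every connected undirected graph, the largest degree $\Delta$ locates the threshold for local stability up to a constant factor. If $b\Delta<c_ma$, synchrony attracts a neighborhood whose size does not depend on the number of oscillators. If $b\Delta>C_ma$, it is unstable. Here $c_2=1/4$ and $C_2\approx7.1$. For one-dimensional neurons receiving charge injections, $b/a$ can be read off the infinitesimal response, and the verdict holds at every pulse strength. If that response is smooth across firing, with a zero of finite order, synchrony is unstable on every connected network for almost all synaptic gains. Finally, flatness is essential. For $m=1$ and weak pulses, exponentially small perturbations can destroy synchrony on large graphs even when $b/a$ is only of order $\Delta^{-2}$.
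\end{abstract}

\end{frontmatter}

\section{Pulse-coupled networks and flat phase response functions}

B\"orgers \cite{borgers} asked when the infinitesimal phase response function can be trusted to predict synchrony. He gave a sufficient condition for two oscillators, and explained why neurons may often violate it: their response can be flat at the time of firing. This paper is about the flat case, on networks of any size. The present section describes the model and reviews earlier work.

\subsection{Networks}

There are $N\ge2$ identical oscillators, with phases $\varphi_i\in[0,1]$ that increase at unit speed. On reaching phase $1$, oscillator $j$ fires and returns to phase $0$. At that instant, each other phase jumps:
\[
\varphi_i\mapsto\varphi_i+g(\varphi_i,\epsilon w_{ij}).
\]
Here $g$ is the phase response function, $\epsilon>0$ is the pulse strength, and $w_{ij}\ge0$ is the weight of the connection from $j$ to $i$, with $w_{ii}=0$. We assume $g(\varphi,0)=g(0,s)=g(1,s)=0$. Pulses are {\em excitatory}, that is, $g\ge0$. Simultaneous pulses are applied one after another in some fixed order.

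After rescaling $\epsilon$, all nonzero weights lie in an interval $[1,W]$. The {\em largest degree} is
\[
\Delta=\max_i\sum_jw_{ij}.
\]
No oscillator receives more than $\Delta$ connections. A network is {\em connected} if it is so when directions are ignored. It is {\em reciprocal} if $w_{ij}>0$ implies $w_{ji}>0$. A {\em graph} is a reciprocal network with $W=1$.

\subsection{Exact and infinitesimal phase response functions}

Think of a one-dimensional neuron whose voltage $V$ runs from $-\infty$ to $\infty$ in each period. A charge injection $V\mapsto V+s$ moves the phase for a time $s$ along the vector field $Z=d\varphi/dV$. More generally, let $Z\ge0$ be any $C^1$ function on $[0,1]$ with $Z(0)=Z(1)=0$, and let $\Phi_s$ be its flow. The {\em exact} and the {\em infinitesimal} phase response functions are
\begin{equation}\label{eq:two}
g(\varphi,s)=\Phi_s(\varphi)-\varphi,\qquad \tilde g(\varphi,s)=sZ(\varphi).
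\end{equation}

\subsection{Flatness}

\begin{definition}
Let $m>1$, $a>0$, $b\ge0$. A phase response function is {\em flat of order $m$}, with coefficients $a$ and $b$, if as $y\downarrow0$,
\begin{equation}\label{eq:flat}
g(1-y,s)=s\,(a+o(1))\,y^m,\qquad g(y,s)=s\,(b+o(1))\,y^m,
\end{equation}
uniformly for bounded $s$.
\end{definition}

On a graph only $s=\epsilon$ occurs, so the linear dependence on $s$ in (\ref{eq:flat}) is no restriction there. An absolute refractory period gives $b=0$.

Suppose that
\begin{equation}\label{eq:Z}
Z(1-y)=(a+o(1))\,y^m,\qquad Z(y)=(b+o(1))\,y^m,
\end{equation}
with $m>1$. In bounded time, the flow changes the distance $y$ from an endpoint only by a factor $1+O(y^{m-1})$. Hence {\em both} functions in (\ref{eq:two}) are flat, with the same $m$, $a$ and $b$. Only phases near $0$ and $1$ will receive pulses in what follows, so $\tilde g$ may be used even when $\epsilon$ is large.

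For example, let $dV/dt=I+A_+V^2$ for $V\ge0$ and $dV/dt=I+A_-V^2$ for $V\le0$, with $I,A_\pm>0$. Then $m=2$ and $b/a=A_-/A_+$. The theta neuron \cite{EK} is the case $A_-=A_+$.

When (\ref{eq:Z}) holds with $m=1$, I say that $Z$ has a {\em corner}. For a pair, the safe condition of \cite{borgers}, called ``very strongly attracting'' there, then reads $b<a$.

\subsection{Earlier work}

The mathematical study of such networks goes back to Peskin \cite{peskin} and to Mirollo and Strogatz \cite{MS}. Goel and Ermentrout \cite{GE} expressed the stability of synchrony in all-to-all networks through the two slopes of the response at firing. For arbitrary connectivity, there are stability theorems for delayed inhibition \cite{TW}, and for responses that advance the phase before firing and delay it afterwards \cite{PC}. In those settings the spread of the phases does not grow. That mechanism is unavailable when $b>0$, because an oscillator that fires early is pushed further ahead by those that follow it.

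The closest work on flat responses that I know is by L\"ucken and Yanchuk \cite{LY}, for all-to-all coupling. They followed two-cluster perturbations, and found that synchrony can be locally unstable and still belong to an attractor made of homoclinic orbits. The view that excitation tends not to synchronize neurons resembling the theta neuron comes from \cite{HMM,E,Izh}. I know of no earlier stability criterion for flat excitatory responses with $b>0$ that covers all graphs.

\section{Volleys and attraction}

\subsection{Definitions}

Near synchrony, the oscillators fire in volleys. Let $t_i^n$ be the firing time of oscillator $i$ in volley $n$. We specify a solution by prescribing the times $t_i^0$. The {\em lead} of oscillator $i$ and the {\em spread} of the volley are
\[
x_i^n=n-t_i^n,\qquad S_n=\max_ix_i^n-\min_ix_i^n .
\]

\begin{definition}
Synchrony is {\em unstable} if there is a $\delta_1>0$ such that solutions with arbitrarily small $S_0$ reach $S_n>\delta_1$. It is {\em attracting of order $m$} if there are $\delta,C>0$ such that $S_0\le\delta$ implies
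\[
S_n\le C\min\bigl(S_0,\;n^{-1/(m-1)}\bigr)\quad\mbox{for all }n\ge1 .
\]
\end{definition}

The next lemma gives $|S_{n+1}-S_n|=O(S_n^m)$, so no faster power of $n$ is possible. Attraction of order $m$ is therefore the flat counterpart of exponential attraction.

\subsection{From one volley to the next}

Write $y_+=\max(y,0)$.

\begin{lemma}\label{lem:volley}
Let $g$ be flat of order $m$, and let $\eta>0$. There is a $\delta>0$, depending only on $g$, $\epsilon$, $\Delta$ and $\eta$, with the following property. If $S_n\le\delta$, then each oscillator fires exactly once in volley $n+1$, $S_{n+1}\le2S_n$, and
\begin{equation}\label{eq:rec}
x_i^{n+1}-x_i^n=\epsilon\sum_jw_{ij}\Bigl[a_{ij}\,(x_j^{n+1}-x_i^{n+1})_+^m+b_{ij}\,(x_i^n-x_j^n)_+^m\Bigr].
\end{equation}
The numbers $a_{ij},b_{ij}\ge0$ depend on the solution and on $n$, and are within $\eta$ of $a$ and $b$.

If $Z$ has a corner, the same holds with $m=1$ for both functions in (\ref{eq:two}), provided that $\epsilon$ is small enough, depending only on $Z$, $\Delta$ and $\eta$.
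\end{lemma}

\noindent{\bf\em Proof.} After firing, oscillator $i$ receives the pulses with lags $y=x_i^n-x_j^n>0$, in increasing order of $y$. By induction, the pulse with lag $y$ arrives at a phase between $y$ and $y+Cy^m\le2y$, since the earlier pulses have lags at most $y$ and total weight at most $\Delta$. It therefore advances the phase by $\epsilon w_{ij}(b+o(1))y^m$. At the end of the volley, all phases lie in $[0,2S_n]$.

No further pulse is sent until some phase reaches $1$. At that moment all phases lie in $[1-2S_n,1]$. Pulses only advance phases, and by (\ref{eq:flat}) they do not carry them to $1$. So all oscillators fire within a time $2S_n$. By the estimate above, none fires twice.

Consider a pulse that reaches $i$ a time $y=x_j^{n+1}-x_i^{n+1}>0$ before $i$ fires, and finds it at phase $1-\psi$. Then $\psi-y$ is the total advance caused by this pulse and the later ones. Hence $y\le\psi\le y+C\psi^m$, with $\psi\le2S_n$, and this pulse advances the phase by $\epsilon w_{ij}(a+o(1))y^m$. The sum of all advances in the cycle is $1-(t_i^{n+1}-t_i^n)=x_i^{n+1}-x_i^n$, which gives (\ref{eq:rec}).

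For $m=1$, (\ref{eq:flat}) holds with $o(1)+O(s)$ in place of $o(1)$, and $C=O(\epsilon)$. The same argument applies. \qed

\medskip
With $r=b/a$, define the {\em speeds}
\begin{equation}\label{eq:v}
v_i(x)=\sum_jw_{ij}\Bigl[(x_j-x_i)_+^m+r\,(x_i-x_j)_+^m\Bigr].
\end{equation}
On a fixed network with flat $g$, Lemma \ref{lem:volley} implies
\begin{equation}\label{eq:euler}
x^{n+1}=x^n+\epsilon a\,v(x^n)+o(S_n^m).
\end{equation}

\section{Results}

For $m>1$, define positive constants $c_m$ and $C_m$ by
\[
c_m=\max_{0<\theta<1}\,(\theta-\theta^m),\qquad
\frac1{C_m}=\max_{0<\theta<1}\left[\theta-\Bigl(\frac{\theta}{1-\theta}\Bigr)^m\right].
\]
Then $c_2=1/4$ and $C_2\approx7.1$. As $m\to\infty$, $c_m\to1$ and $C_m\to2$. The main result is the following.

\begin{theorem}\label{th:main}
Let $g\ge0$ be flat of order $m>1$, and let $\epsilon>0$ be arbitrary.

(a) Suppose $b\Delta<c_ma$. There are $\delta,C>0$, depending only on $g$, $\epsilon$ and $\Delta$, such that on every connected reciprocal network with largest degree $\Delta$, $S_0\le\delta$ implies
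\[
S_n\le C\min\Bigl(S_0,\;(D^m/n)^{1/(m-1)}\Bigr)\quad\mbox{for all }n\ge1.
\]
Here $D$ is the diameter of the underlying graph.

(b) Suppose $b\Delta>C_mWa$. Then synchrony is unstable on every network with largest degree $\Delta$ and nonzero weights in $[1,W]$.
\end{theorem}

On a connected graph, the two parts differ only by the factor $C_m/c_m$. Theorem \ref{th:HG} has no such gap. It is the analogue of the Hartman--Grobman theorem that does hold in the flat case.

\begin{theorem}\label{th:HG}
Fix a network, a function $g\ge0$ that is flat of order $m>1$, and $\epsilon>0$. Synchrony is attracting of order $m$ if and only if every solution of $dx/dt=v(x)$ exists for all $t\ge0$ and has spread tending to zero. In particular, the answer does not depend on $\epsilon$. If $Z$ satisfies (\ref{eq:Z}), the answer is the same for the exact and the infinitesimal phase response function.
\end{theorem}

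A response that is smooth across firing has $a=b$. Theorem \ref{th:main} covers part of this case; for $m=2$ it gives instability on all graphs with $\Delta\ge8$. Theorem \ref{th:smooth} needs no condition on degrees.

\begin{theorem}\label{th:smooth}
Suppose that $Z\ge0$ extends to a smooth periodic function with a zero of finite order at firing, and use the exact phase response function. Fix a connected network. For Lebesgue-almost all gains $(\gamma_1,\dots,\gamma_N)\in[1,\infty)^N$, synchrony in the network with weights $\gamma_iw_{ij}$ is unstable for every $\epsilon>0$.
\end{theorem}

Theorem \ref{th:corner} shows that Theorem \ref{th:main}(a) has no counterpart for $m=1$, whatever constant replaces $c_m$.

\begin{theorem}\label{th:corner}
There is an absolute constant $K$ with the following property. Let $Z$ have a corner with $0<b<a$, and let $\Delta$ be a positive integer with $b\Delta^2\ge Ka$. Use either function in (\ref{eq:two}), with $\epsilon$ sufficiently small. Then there are $\delta_1,c>0$ such that for every large $L$, some connected graph with diameter $L+2$ and degrees at most $\Delta$ has a solution with $S_0=e^{-cL}$ that reaches $S_n>\delta_1$.
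\end{theorem}

\section{Proof of Theorem \ref{th:main}}

Throughout this section, constants depend only on $g$, $\epsilon$ and $\Delta$, and in part (b) also on $W$. The symbol $o(1)$ denotes quantities that tend to zero with $\delta$, with the same uniformity.

\subsection{Ceilings}

Assume the hypotheses of part (a). Choose $\theta\in(0,1)$ with
\[
\kappa=\theta-\theta^m-r\Delta>0 .
\]
The largest lead can increase, so it is not a Lyapunov function. We will instead bound the speed of each oscillator by its distance from a fixed level. Bounding a time derivative by a maximum principle is an idea familiar from degenerate diffusion \cite{AB,BC}. The difficulty here is that the terms with $r$ in (\ref{eq:v}) have the wrong sign for a comparison principle.

Given a number $M$, put
\[
u_i=(1-\theta)(M-x_i),\qquad G_i(x)=u_i^m-v_i(x).
\]
Call $M$ a {\em ceiling} for $x$ if $u_i\ge0$ and $G_i(x)\ge0$ for all $i$. If $x$ has spread $S$, then $v_i\le\Delta S^m$, since $r<1$. Therefore
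\begin{equation}\label{eq:M}
M=\max_ix_i+\frac{\Delta^{1/m}}{1-\theta}\,S
\end{equation}
is a ceiling for $x$.

\begin{lemma}\label{lem:harnack}
If $M$ is a ceiling for $x$ and $w_{ij}>0$, then $u_j\le u_i/\theta$ and $|x_i-x_j|\le u_i/\theta$.
\end{lemma}

\noindent{\bf\em Proof.} If $x_j=x_i+y$ with $y\ge0$, then $u_j\le u_i$ and $y^m\le v_i\le u_i^m$. If $x_j=x_i-y$ with $y>0$, reciprocity gives $y^m\le v_j\le u_j^m$. Then $u_j=u_i+(1-\theta)y\le u_i+(1-\theta)u_j$, so $y\le u_j\le u_i/\theta$. \qed

\medskip
In particular, if one $u_i$ vanishes then all do, and the network is synchronous. So we may assume $u_i>0$ for all $i$.

\subsection{The key inequality}

Since $m>1$, the function $G_i$ is continuously differentiable.

\begin{lemma}\label{lem:key}
If $M$ is a ceiling for $x$, then
\[
\nabla G_i(x)\cdot v(x)\;\ge\;m\kappa\,u_i^{2m-1}-m(\Delta+1)\,u_i^{m-1}G_i(x).
\]
\end{lemma}

\noindent{\bf\em Proof.} By homogeneity we may take $u_i=1$, so that $v_i=1-G_i\le1$. Write $y_j=|x_j-x_i|$. Let $\sum^+$ and $\sum^-$ run over the neighbors of $i$ with $x_j>x_i$ and $x_j<x_i$, respectively. Then
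\[
\frac1m\nabla v_i\cdot v={\sum}^+w_{ij}y_j^{m-1}(v_j-v_i)+r{\sum}^-w_{ij}y_j^{m-1}(v_i-v_j).
\]
In the first sum $y_j\le1$, and $u_j=(1-y_j)+\theta y_j$. Convexity gives
\[
v_j\le u_j^m\le1-(1-\theta^m)y_j,\qquad\mbox{so}\qquad v_j-v_i\le G_i-(1-\theta^m)y_j .
\]
In the second sum $v_j\ge y_j^m$, so $v_i-v_j\le1-y_j^m$. By the definition of $v_i$,
\[
{\sum}^+w_{ij}y_j^m=1-G_i-r{\sum}^-w_{ij}y_j^m .
\]
Together these yield
\[
\frac1m\nabla v_i\cdot v\le(\Delta+1)G_i-(1-\theta^m)+r{\sum}^-w_{ij}\bigl[y_j^m+y_j^{m-1}(1-y_j^m)\bigr].
\]
The bracket equals $1-(1-y_j^m)(1-y_j^{m-1})$, which is at most $1$ for every $y_j\ge0$. So the last term is at most $r\Delta$. Finally $\frac1m\nabla(u_i^m)\cdot v=-(1-\theta)v_i\ge-(1-\theta)$. Subtracting gives
\[
\frac1m\nabla G_i\cdot v\ge\theta-\theta^m-r\Delta-(\Delta+1)G_i,
\]
as claimed. \qed

\subsection{Ceilings persist}

\begin{lemma}\label{lem:persist}
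If $\delta$ is small enough, $M$ is a ceiling for $x^n$, and $\max_iu_i\le\delta$, then $M$ is a ceiling for $x^{n+1}$.
\end{lemma}

\noindent{\bf\em Proof.} Let $u_i$ and $v_i$ refer to $x=x^n$, and put $d=x^{n+1}-x^n$. We have $S_n=O(\delta)$, so Lemma \ref{lem:volley} applies. It gives $d_i\ge0$ and $S_{n+1}=O(\delta)$.

We first bound $d_i$ in terms of $u_i$. Let $\rho=\max_id_i/u_i$. For neighbors $i$ and $j$, Lemma \ref{lem:harnack} gives
\[
(x_j^{n+1}-x_i^{n+1})_+\le u_i/\theta+d_j\le(1+\rho)u_i/\theta .
\]
Insert this in (\ref{eq:rec}), bounding the remaining $m-1$ powers by $O(\delta^{m-1})$. The result is $\rho\le C\delta^{m-1}(1+\rho)$, so $\rho\le1$ for small $\delta$. Using (\ref{eq:rec}) again, we find $d_i=O(u_i^m)$ for every $i$.

Consequently the differences $x_j-x_i$ between $i$ and its neighbors, which are $O(u_i)$, change by only $O(u_i^m)$ during the step. So (\ref{eq:rec}) gives
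\[
d_i=\epsilon a\,v_i+o(1)\,u_i^m .
\]
Now $G_i$ depends only on $x_i$ and on at most $\Delta$ neighbors, each with $u_j\le u_i/\theta$. Its gradient is $O(u_i^{m-1})$. Along the step the gradient varies by $o(1)u_i^{m-1}$, because $y\mapsto y_+^{m-1}$ is uniformly continuous on bounded sets. By Lemma \ref{lem:key},
\begin{align*}
G_i(x^{n+1})&=G_i(x)+\epsilon a\,\nabla G_i(x)\cdot v(x)+o(1)\,u_i^{2m-1}\\
&\ge\bigl(1-O(\delta^{m-1})\bigr)G_i(x)+\bigl(\epsilon am\kappa-o(1)\bigr)u_i^{2m-1}\;\ge\;0 .
\end{align*}
Also $u_i-(1-\theta)d_i>0$, so $x_i^{n+1}<M$. \qed

\medskip
The leads are nondecreasing, so the $u_i$ are nonincreasing and the lemma can be iterated. Start with the ceiling (\ref{eq:M}) and put $C'=1+\Delta^{1/m}/(1-\theta)$. If $S_0$ is small enough, then
\begin{equation}\label{eq:bound}
\min_jx_j^0\le x_i^n\le\min_jx_j^0+C'S_0\quad\mbox{for all $i$ and $n$.}
\end{equation}
In particular $S_n\le C'S_0$. After reducing the bound on $S_0$ by the factor $C'$, we may restart (\ref{eq:bound}) from any volley.

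\subsection{Convergence}

Fix a volley $n_0$ with spread $S>0$. Let $x^*$ be its largest lead, attained by oscillator $i^*$, and let $k(i)\le D$ be the graph distance from $i$ to $i^*$. Put $y=S/(2D)$ and
\[
E_n=\max_i\bigl(x^*-x_i^n-k(i)\,y\bigr),\qquad n\ge n_0 .
\]
Then $E_{n_0}\le S$. Suppose $E_{n+1}>0$, with the maximum attained at $i$. Then $i\ne i^*$, so $i$ has a neighbor $j$ with $k(j)=k(i)-1$. Maximality gives $x_j^{n+1}-x_i^{n+1}\ge y$. By (\ref{eq:rec}), $E_{n+1}\le E_n-\frac12\epsilon ay^m$.

Thus $E_n\le0$ after at most $CD^mS^{1-m}$ volleys. By then the smallest lead is at least $x^*-S/2$, so it has risen by at least $S/2$.

Let $R_n=\sup_{i,l}x_i^l-\min_ix_i^n$. This is nonincreasing, and $S_n\le R_n\le C'S_n$ by (\ref{eq:bound}). We have shown that $R_n$ shrinks by the factor $1-1/(2C')$ within $CD^mR_n^{1-m}$ volleys. Summing the geometric series of waiting times gives $n\le CD^mR_n^{1-m}$. This proves part (a).

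\subsection{Instability}

Under the hypothesis of part (b), there is a $\theta\in(0,1)$ with
\begin{equation}\label{eq:cone}
aW(1-\theta)^m+b\Delta\theta^m<\theta\,b\Delta(1-\theta)^m .
\end{equation}
Let oscillator $1$ have $\sum_jw_{1j}=\Delta$. Start it with an arbitrarily small positive lead, and give all others lead $0$. I claim that
\begin{equation}\label{eq:incone}
0\le x_j^n\le\theta x_1^n\quad\mbox{for all }j\ne1
\end{equation}
persists as long as $x_1^n\le\delta$.

Assume (\ref{eq:incone}), and write $\ell=x_1^n$ and $d=x^{n+1}-x^n$. By Lemma \ref{lem:volley}, all $d_i$ are $O(\ell^m)$, and
\[
d_1\ge\epsilon\bigl(b\Delta(1-\theta)^m-o(1)\bigr)\ell^m .
\]
Suppose that $x_j^{n+1}>\theta x_1^{n+1}$ for some $j\ne1$. In volley $n+1$, oscillator $1$ is then ahead of $j$ by at most $(1-\theta)\ell+O(\ell^m)$, and any other oscillator by at most $O(\ell^m)$. In volley $n$, no oscillator was behind $j$ by more than $\theta\ell$. By (\ref{eq:rec}) and (\ref{eq:cone}),
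\[
d_j\le\epsilon\bigl(aW(1-\theta)^m+b\Delta\theta^m+o(1)\bigr)\ell^m<\theta d_1 .
\]
This gives $x_j^{n+1}<\theta x_1^{n+1}$, a contradiction.

So (\ref{eq:incone}) persists, and $x_1^n$ grows until it exceeds $\delta$. At that point $S_n>(1-\theta)\delta$. This proves Theorem \ref{th:main}.

\section{Proof of Theorem \ref{th:HG}}

This is a version for pulses of the classical argument on stability by homogeneous approximation \cite{hahn}. We regard vectors modulo constants, so that the spread is a norm. Constants may now depend on the network.

Put $\xi^n=x^n/S_0$ and $h=\epsilon aS_0^{m-1}$. While $\xi^n$ stays bounded, (\ref{eq:euler}) reads
\[
\xi^{n+1}=\xi^n+h\bigl(v(\xi^n)+o(1)\bigr)\quad\mbox{as }S_0\to0 .
\]
Since $v$ is locally Lipschitz, Gronwall's inequality shows that $\xi^n$ approximates the solution of $d\xi/dt=v(\xi)$ at time $nh$. The approximation is uniform over bounded time intervals on which that solution obeys a fixed bound.

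Suppose all solutions of the differential equation tend to zero. By compactness of the unit sphere, there are $T$ and $C$ such that each solution of initial spread $1$ has spread below $1/2$ at some time $t\le T$, and below $C$ until then. Hence, for small $S_0$, the spread of the volleys falls below $\frac23S_0$ within $O(S_0^{1-m})$ volleys, and is $O(S_0)$ in the meantime. Iterating, and summing the waiting times, gives attraction of order $m$.

Conversely, assume attraction of order $m$. Then the spread of $\xi^n$ is at most $C\min(1,(nh)^{-1/(m-1)})$, with $C$ independent of $S_0$. Let $S_0\to0$ with $\xi^0$ fixed. The solution of the differential equation inherits this bound on its interval of existence. It therefore exists for all $t\ge0$ and tends to zero. By homogeneity this covers all initial values, and Theorem \ref{th:HG} is proved.

\section{Proof of Theorem \ref{th:smooth}}

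The order $m$ of the zero is even, and $a=b>0$. With the gains included,
\[
v_i(x)=\gamma_ip_i(x),\qquad p_i(x)=\sum_jw_{ij}(x_i-x_j)^m .
\]
Let $E$ be $\mathbb R^N$ modulo constants, and let $Q:E\to E$ be induced by $\epsilon av$. It is an even, homogeneous polynomial map.

\subsection{For almost all gains there is an expanding ray}

Suppose $Q(x)=0$ with $x\ne0$ in $E$. Then all $\gamma_ip_i(x)$ have a common value, which is positive because the network is connected. After rescaling $x$, we have $\gamma_i=1/p_i(x)$ for all $i$. So $\gamma$ lies in the image of a smooth map from an open subset of $E$, which has dimension $N-1$. That image has measure zero and does not depend on $\epsilon$. Assume that $\gamma$ lies outside it.

Then $Q(e)=\lambda e$ for some $e\ne0$ and $\lambda>0$. For quadratic maps this observation is due to Kaplan and Yorke \cite{KY}. If $N=2$, it is immediate from evenness. If $N\ge3$ and there were no such $e$, then $tQ(x)-(1-t)x$ would not vanish for $|x|=1$ and $0\le t\le1$. So $Q/|Q|$ would be homotopic to the antipodal map of the unit sphere, which has odd degree. But an even map has even degree.

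Rescale $e$ so that $Q(e)=\alpha e$, where $\alpha=1/(m-1)\le1$.

\subsection{An orbit that leaves synchrony along the ray}

Let $F$ be the map $x^n\mapsto x^{n+1}$, defined near $0$ in $E$. The errors $o(1)$ in the proof of Lemma \ref{lem:volley} are now $O(S_n)$, so
\[
F(x)=x+Q(x)+O(|x|^{m+1}).
\]
The map $F$ is continuous. Indeed, from a convergent sequence of initial data we can extract a subsequence with a fixed order of events and convergent firing times. The limit is a solution, with simultaneous pulses applied in some order. That order is irrelevant, because all pulses belong to one flow and have no effect at firing.

We construct points $y_n\to0$ with $F(y_n)=y_{n-1}$, following the method used for differential equations in \cite{KF}. Let $A=DQ(e)-\alpha I$. Choose $\nu\in(0,\alpha)$ so that $B=A-\nu I$ has no eigenvalue on the imaginary axis, and set
\[
y_n=n^{-\alpha}\bigl(e+n^{-\nu}\chi_n\bigr).
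\]
Since $\alpha m=\alpha+1$, Taylor expansion turns $F(y_n)=y_{n-1}$ into
\begin{equation}\label{eq:chi}
\chi_{n-1}=(I+B/n)\chi_n+\sigma_n(\chi_n)/n .
\end{equation}
Here $\sigma_n$ is continuous, and is $O(n^{-\nu}+n^{\nu-\alpha})$ on bounded sets.

Split $E=E^-\oplus E^+$ according to the sign of the real parts of the eigenvalues of $B$. There are norms and a $c>0$ such that, for large $n$,
\[
\|I+B/n\|\le1-c/n\ \mbox{ on }E^-,\qquad\|(I+B/n)^{-1}\|\le1-c/n\ \mbox{ on }E^+ .
\]
Consider the sequences $(\chi_n)_{n\ge n_0}$ with $|\chi_n^\pm|\le1$. They form a convex set that is compact in the product topology. Map such a sequence to $\hat\chi$, where $\hat\chi_{n_0}^+=0$ and, for $n>n_0$,
\begin{align*}
\hat\chi_{n-1}^-&=(I+B/n)\chi_n^-+\sigma_n^-(\chi_n)/n,\\
\hat\chi_n^+&=(I+B/n)^{-1}\bigl(\chi_{n-1}^+-\sigma_n^+(\chi_n)/n\bigr).
\end{align*}
For large $n_0$ we have $|\sigma_n^\pm|\le c$, so this continuous map sends the set into itself. By the Schauder--Tychonoff theorem it has a fixed point, which solves (\ref{eq:chi}).

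The solutions starting at $y_n$ begin arbitrarily close to synchrony, and all of them reach $y_{n_0}\ne0$. This proves Theorem \ref{th:smooth}.

\section{Proof of Theorem \ref{th:corner}}

\subsection{The graph}

Let $q=\lfloor\Delta/3\rfloor$. Take layers $0,1,\dots,L$ of $q$ vertices each, and join every vertex to all vertices of the adjacent layers. Then attach $q$ leaves to each of these vertices. The degrees are at most $3q$, and the diameter is $L+2$. A front crosses the layers quickly, while the leaves lag behind and push it further ahead.

Give layer $0$ the lead $\delta$, and everything else the lead $0$. By symmetry, layer $k$ has a common lead $x_k^n\ge0$, and its leaves have a common lead $p_k^n\ge0$. Put
\[
h=\epsilon a,\qquad\beta=qb/a,\qquad z=1+4/q,\qquad\zeta=z^{12},\qquad\sigma=q(\zeta-1)+3\beta .
\]
Then $\sigma/12=4+\beta/4+O(1/q)$, with an absolute implied constant. If $K$ is large, so are $q$ and $q\beta$. We can therefore fix $K$ so that
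\begin{equation}\label{eq:gain}
\sigma/12<4+\beta/2 .
\end{equation}
Choose $c_1>0$ with $e^{(\sigma+1)c_1}z/\zeta<1$, and let $n_1=\lfloor c_1L/h\rfloor$.

Suppose that $S_n\le\delta_1$ for all $n\le n_1$. By taking $\epsilon$ and $\delta_1$ small, we can make the relative errors in the coefficients of (\ref{eq:rec}) smaller than any given $\eta>0$. Below, $o(1)$ tends to zero with $h$ and $\eta$, uniformly in $L$ and $n$.

We always have $p_k^n\le x_k^n$. Indeed, if this first failed in volley $n+1$, then (\ref{eq:rec}) would give $p_k^{n+1}=p_k^n\le x_k^n\le x_k^{n+1}$.

\subsection{The foot of the front}

Let $Y_n=\max_k\zeta^kx_k^n$. At an index $k$ attaining $Y_{n+1}$, we have $x_{k+1}^{n+1}\le x_k^{n+1}$ and $x_{k-1}^{n+1}\le\zeta x_k^{n+1}$, where these layers exist. By (\ref{eq:rec}),
\[
x_k^{n+1}-x_k^n\le h(1+\eta)\bigl[q(\zeta-1)x_k^{n+1}+3\beta x_k^n\bigr].
\]
Hence
\begin{equation}\label{eq:foot}
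Y_n\le\delta\,e^{hn(\sigma+o(1))}.
\end{equation}
By the choice of $c_1$, for large $L$ and all $n\le n_1$,
\begin{equation}\label{eq:end}
qz^{L+1}x_L^n\le\eta\delta .
\end{equation}

\subsection{The body of the front}

Let $X_n=\sum_kz^kx_k^n$ and $P_n=\sum_kz^kp_k^n$. All terms in (\ref{eq:rec}) are nonnegative, and $y_+\ge y$. Setting $x_{-1}^n=0$, we obtain
\[
x_k^{n+1}-x_k^n\ge h(1-\eta)\bigl[q(x_{k-1}^{n+1}-x_k^{n+1})+\beta(x_k^n-p_k^n)\bigr].
\]
Multiply by $z^k$ and sum. Using $q(z-1)=4$ and (\ref{eq:end}), we find
\begin{equation}\label{eq:body}
X_{n+1}-X_n\ge h(1-\eta)\bigl[4X_{n+1}-\eta\delta+\beta(X_n-P_n)\bigr].
\end{equation}
Since $X_{n+1}\ge X_n\ge\delta$ and $P_n\le X_n$, this implies $X_{n+1}\ge(1+3h)X_n$.

For the leaves, (\ref{eq:rec}) gives $P_{n+1}-P_n\le h(1+\eta)X_{n+1}$, and $P_0=0$. Summing a geometric series,
\[
P_n\le\tfrac13(1+\eta)(1+3h)X_n\le\tfrac12X_n .
\]
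Returning to (\ref{eq:body}), we conclude that
\begin{equation}\label{eq:grow}
X_n\ge\delta\,e^{hn(4+\beta/2-o(1))}.
\end{equation}

\subsection{The height of the front}

Let $H=\max_kx_k^{n_1}$. Then
\[
X_{n_1}\le\sum_{k\ge0}z^k\min\bigl(H,\;Y_{n_1}\zeta^{-k}\bigr)\le C\,H^{11/12}\,Y_{n_1}^{1/12},
\]
with $C$ depending only on $q$. Together, (\ref{eq:gain}), (\ref{eq:foot}) and (\ref{eq:grow}) give $H\ge\delta e^{2cL}$ for large $L$, with some $c>0$ independent of $L$ and $\delta$. By (\ref{eq:end}), $S_{n_1}\ge H-\delta$. For $\delta=e^{-cL}$ and large $L$, this contradicts $S_{n_1}\le\delta_1$. Theorem \ref{th:corner} follows.

\section{Summary and concluding comments}

\subsection{Summary}

For flat excitatory responses on connected graphs, the critical value of $b/a$ is of order $1/\Delta$. The number of oscillators, the diameter and the Laplacian spectrum can affect it only within a bounded factor. If $b=0$, synchrony is attracting on every connected graph. If $b>0$, one vertex of sufficiently high degree makes it unstable.

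For the neurons $dV/dt=I+A_\pm V^2$, synchrony is attracting when $A_+>4\Delta A_-$, and unstable when $7.2A_+<\Delta A_-$. Both statements hold for charge injections of any positive size.

\subsection{Comparison with the case of two oscillators}

The examples in \cite{borgers} are consistent with Theorem \ref{th:HG}. For two theta neurons with equal weights, $m=2$ and $v_1=v_2$, so neither $g$ nor $\tilde g$ gives attraction of order $2$. The spurious attraction found there comes from cubic terms. Equal weights are among the exceptions to Theorem \ref{th:smooth}. In the other two examples, the exact response is not flat.

For a pair, a corner with $b<a$ is the safe case and flatness is the delicate one. On large graphs this ranking can be reversed. When $K/\Delta^2\le b/a<c_m/\Delta$, a flat response gives a neighborhood of attraction that is independent of the size of the graph, and a corner with weak pulses does not.

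Some questions remain. On the complete graph, putting one oscillator ahead of the rest, as in \cite{LY}, shows by (\ref{eq:rec}) that synchrony is unstable once $b\Delta>a$. So the best constant in Theorem \ref{th:main}(a) lies between $c_m$ and $1$; I have not determined it. Theorem \ref{th:corner} rules out a uniform neighborhood of attraction, but does not assert instability on any one finite graph. I do not know whether, for a corner, some positive bound on $b/a$ depending only on $\Delta$ restores uniformity.

\end{document}
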